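\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\US}{\mathsf{US}}
\newcommand{\RS}{\mathsf{RS}}
\newcommand{\CS}{\mathsf{CS}}
\newcommand{\BD}{\mathsf{BD}}
\newcommand{\AS}{\mathsf{AS}}
\DeclareMathOperator{\val}{val}

\title{Low-Bandwidth Matrix Multiplication Without Support:\\
Subquadratic Randomized Algorithms for Every Polynomial Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gupta et al.\ (SPAA 2022, SIROCCO 2025) studied how $n$ computers, each sending and receiving one $O(\log n)$-bit message per round, can compute a sparse part of the product of two sparse $n\times n$ matrices. With $d$ entries per row and column, brute force takes about $d^2$ rounds, and the best known bound is now $O(d^{3/2})$. This line of work is in the \emph{supported} setting: the communication schedule is tailored to a sparsity pattern that everyone knows in advance. Gupta et al.\ named the removal of this assumption as a major challenge. For $d\le n^{1/3}$, no algorithm without support was known to improve polynomially on brute force.

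We show that for every constant $\alpha>0$ there is a constant $\delta>0$ such that, whenever $d\ge n^{\alpha}$, the following tasks can be solved \emph{without support} in $O(d^{2-\delta})$ rounds, with high probability:
\begin{enumerate}
\item Uniformly sparse matrix multiplication, over any semiring whose elements fit in a message. One of the three matrices may be just average-sparse.
\item Matrix multiplication where all three matrices have degeneracy at most $d$, over any ring whose elements fit in a message. This includes exact triangle counting in $d$-degenerate graphs.
\end{enumerate}
For $d\le n^{1/3}$, the second result is new even with support. The constant $\delta=2^{-O(1/\alpha^2)}$ is very small, so we do not match the supported exponent $3/2$.

Both results come from one primitive, a recursive form of coded caching, which evaluates linear functions of polynomially many remote vectors at nearly the cost of delivering the answers. We also show that for bounded degeneracy some coding is necessary: for $n^\alpha\le d\le n^{1/4}$, algorithms that route the two factors of every product to a common computer need $\Omega(d^2)$ rounds, even with support.
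\end{abstract}

\section{Introduction}

This paper is about multiplying sparse matrices in the low-bandwidth model when the computers do not know where the nonzeros are. We address two questions raised by Gupta, Korhonen, Studen\'y, Suomela, and Vahidi~\cite{GKSSV}: whether fast algorithms need advance knowledge of the sparsity pattern, and whether the quadratic bound for matrices of bounded degeneracy can be improved.

\subsection{Setting and prior work}

There are $n$ computers, and in each round each of them may send one message and receive one message of $O(\log n)$ bits. The nonzero entries of two $n\times n$ matrices $A$ and $B$ are spread evenly among them. So is a set of \emph{requested} positions, at which we have to compute the product $X=AB$. In the basic, \emph{uniformly sparse} case, each row and column contains at most $d$ entries of $A$, $d$ entries of $B$, and $d$ requests.

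A computer can answer a request by fetching a row of $A$ and a column of $B$. This takes $d^2$ rounds in total, up to logarithmic factors. The exponent has been lowered three times: to $1.907$ and then $1.832$ over fields~\cite{GHKSS,GKSSV}, and recently to $3/2$ over all semirings~\cite{GSV}. All three algorithms work in the \emph{supported} setting. They inspect the sparsity pattern before the computation starts, handle its dense parts in bulk, and then process the few remaining products $A_{ij}B_{jk}$ individually.

Without support, the difficulty is to find those few products. Even if a row and a column have no index in common, somebody has to verify this, and the obvious way is to bring the two lists together. Partitioning methods from the congested clique model~\cite{DLP,CDKL} need no support, but the resulting bound $O(dn^{1/3})$ improves on $d^2$ only for $d\gg n^{1/3}$. Dense matrix multiplication~\cite{CKKLPS} needs still larger $d$. For $d\le n^{1/3}$ we are not aware of any polynomial improvement over brute force, even for deciding whether a graph of maximum degree $d$ contains a triangle.

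Removing the support is posed as a major challenge in~\cite{GKSSV}. The question is raised again in~\cite{GSV} for $d=n^\alpha$ with fixed $\alpha$, with $O(d^{3/2})$ rounds as the goal. Table~\ref{tab:summary} gives an overview.

\begin{table}[t]
\centering
\caption{Round complexity of sparse matrix multiplication. $\US$, $\AS$, and $\BD$ stand for uniformly sparse, average-sparse, and bounded degeneracy. The new bounds are randomized and assume $d\ge n^\alpha$ for a constant $\alpha>0$; the constant $\delta>0$ depends on $\alpha$.}\label{tab:summary}
\medskip
\begin{tabular}{@{}lllll@{}}
\toprule
Sparsity & Algebra & Support & Rounds & Reference\\
\midrule
$[\US:\US:\US]$ & fields & needed & $O(d^{1.907})$ & \cite{GHKSS}\\
$[\US:\US:\AS]$ & fields & needed & $O(d^{1.832})$ & \cite{GKSSV}\\
$[\US:\US:\US]$ & semirings & needed & $O(d^{3/2})$ & \cite{GSV}\\
$[\US:\US:\US]$ & semirings & not needed & $\tO(d^2)$ & brute force\\
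$[\US:\US:\AS]$ & semirings & not needed & $O(d^{2-\delta})$ & Theorem~\ref{thm:us}\\
\midrule
$[\BD:\BD:\BD]$ & semirings & needed & $O(d^2+\log n)$ & \cite{GKSSV}\\
$[\BD:\BD:\BD]$ & rings & not needed & $O(d^{2-\delta})$ & Theorem~\ref{thm:bd}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contribution 1: no support}

We break the quadratic barrier for every polynomial sparsity. Fix any $\alpha>0$ and let $d\ge n^\alpha$. Theorem~\ref{thm:us} gives a randomized algorithm that solves the uniformly sparse case in $O(d^{2-\delta})$ rounds, where $\delta>0$ depends only on $\alpha$. Apart from its own input, a computer knows only $n$ and $d$.

The algorithm works over every semiring whose elements fit in a message, including the Boolean semiring and the $(\min,+)$ semiring with polynomially bounded integer weights. As in the fast algorithm of~\cite{GKSSV}, any one of the three matrices may be \emph{average-sparse}, that is, have $dn$ entries in arbitrary positions.

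\subsection{Contribution 2: bounded degeneracy}

A matrix has \emph{degeneracy} at most $d$ if it can be emptied by repeatedly removing a row or a column with at most $d$ remaining entries. This class contains all row-sparse and column-sparse matrices, and~\cite{GKSSV} singles it out as a natural notion of sparsity for the model. That paper gives a supported algorithm with $O(d^2+\log n)$ rounds and asks whether the exponent $2$ can be lowered.

Theorem~\ref{thm:bd} shows that for $d\ge n^\alpha$ it can: there is a randomized algorithm with $O(d^{2-\delta})$ rounds over every ring whose elements fit in a message. Again no support is used.

Here the obstacle is of a different kind. Instances of bounded degeneracy can have $\Omega(d^2n)$ products and no dense parts at all. Theorem~\ref{thm:lb} shows that for $n^\alpha\le d\le n^{1/4}$, bringing the two factors of every product together takes $\Omega(d^2)$ rounds, however well the schedule is planned.

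\subsection{Key conceptual message: coding in place of planning}

The supported algorithms save communication by exploiting structure in the sparsity pattern. Our algorithms use a saving that is available for every pattern, including random ones.

Suppose that each computer holds a long vector, and that there are many queries, each asking for a short linear function of $s$ arbitrary vectors. One would expect a query to cost $s$ times the length of its answer, since $s$ unrelated computers contribute to it. Theorem~\ref{thm:queries} shows that if $s$ is a sufficiently small power of $n$, and the queries are numerous and long enough, this factor of $s$ disappears.

The idea is to serve many queries with a single \emph{sum} of vectors. Each query then has to subtract the vectors that it did not ask for, which is a new and larger query. We choose the sums so that the new query involves only a small part of the data, and many other queries involve the same part. After a constant number of such steps, the parts consist of $O(\log n)$ vectors and can simply be fetched.

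\subsection{Related work and applications}

Sending sums and letting each receiver cancel the unwanted terms is the principle of \emph{coded caching}, due to Maddah-Ali and Niesen~\cite{MN}. One level of our recursion is a coded caching scheme. Its users are indexed by partial assignments to a string, as in the constructions of Shangguan, Zhang, and Ge~\cite{SZG}, and we take the assigned sets from a Nisan--Wigderson design~\cite{NW}. Shanmugam, Tulino, and Dimakis~\cite{STD} obtained polynomial coding gains with polynomially small caches from the graphs of~\cite{AMS}. Li et al.~\cite{LMYA} carried coded caching over to distributed computing. These works assume a broadcast or multicast channel and receivers that store their side information. In our model every delivered word is paid for, and the caches would be far too large to deliver. Our contribution is a recursion in which the side information and the sums are both obtained from smaller instances of the same problem.

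In the centralized setting, Alman and Vassilevska Williams~\cite{AV} recently showed how to compute selected entries of a thin matrix product polynomially faster than by the two standard methods; see also~\cite{ANV}. Their algorithm superimposes subproblems indexed by subsets, an idea that also appears in~\cite{CKSU} and that influenced our construction. Their bounds contain a term $n^{2-\beta}$ for a small $\beta$, which dominates when $d$ is a small power of $n$. We do not use these results, or any fast matrix multiplication. We do use the standard technique of hashing sparse vectors to short dense ones~\cite{Pagh,KPP}.

The main application is triangle counting. For graphs with $m$ edges and degeneracy $d$, the classical sequential bound is $O(md)$~\cite{CN}, and the massively parallel algorithms of~\cite{BELMR,LS} use $O(md)$ total space. For $m=\Theta(dn)$ and $d\ge n^\alpha$, Corollary~\ref{cor:triangles} counts triangles exactly with polynomially less total communication. All our algorithms also run in the node-capacitated clique~\cite{NCC}, provided that the input is evenly distributed.

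\subsection{Open questions for future work}

Our proof gives $\delta=2^{-O(1/\alpha^2)}$, so the algorithms are of theoretical interest only. The question of~\cite{GSV}, whether $O(d^{3/2})$ rounds suffice without support, remains open. An intermediate goal is a value of $\delta$ that does not depend on $\alpha$. We also prove no upper bound for $d=n^{o(1)}$.

Our algorithms are randomized, and we have not derandomized them. Finally, the bound $O(d^2+\log n)$ of~\cite{GKSSV} covers further classes, such as $[\BD:\AS:\AS]$, of which we handle only special cases.

\section{Preliminaries}

The computers are numbered $1,\dots,n$, and we write $[n]=\{1,\dots,n\}$. A \emph{word} has $O(\log n)$ bits and fits in one message. Local computation is free, and every computer has private random bits. An algorithm must never send two messages to the same computer in one round. The notation $\tO$ hides powers of $\log n$, and hidden constants may depend on the fixed parameters $\alpha$ and $\eps$. \emph{With high probability} (w.h.p.) means with probability at least $1-n^{-C}$, for a constant $C$ of our choice. We assume throughout that $n$ is sufficiently large.

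\subsection{Unsupported model and sparsity classes}

An instance has indicator matrices $\hat A$, $\hat B$, and $\hat X$. The first two mark the \emph{entries} of $A$ and $B$, all other positions being zero, and the third marks the requests. Each computer starts with $O(d)$ records of the forms $(i,j,A_{ij})$, $(j,k,B_{jk})$, and $(i,k)$. It has to output $X_{ik}$ for each request $(i,k)$ that it holds. The records are assigned to computers arbitrarily. Everyone knows $n$ and $d$, but nobody is given the indicator matrices or the assignment.

Over a ring, we assume that every ring element fits in a word. This covers integer matrices with polynomially bounded entries, by computing modulo a sufficiently large number. Over a semiring, it is enough that the entries and all partial sums of each $X_{ik}$ fit in a word. Multiplication need not be commutative.

We use the notation of~\cite{GKSSV}. The classes $\RS(d)$ and $\CS(d)$ consist of the matrices with at most $d$ marked positions in each row and in each column, respectively, and $\US(d)=\RS(d)\cap\CS(d)$. The class $\BD(d)$ consists of the matrices of degeneracy at most $d$, and $\AS(d)$ of those with at most $dn$ marked positions. An expression such as $\RS\times\CS=\AS$ denotes the task with $\hat A\in\RS(d)$, $\hat B\in\CS(d)$, and $\hat X\in\AS(d)$. An expression such as $[\US:\US:\AS]$ covers all ways of assigning the three classes to the three matrices.

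\subsection{Tripartite graph and triangles}

Let $I$, $J$, and $K$ be disjoint copies of $[n]$, used for the indices $i$, $j$, and $k$. The marked positions of $\hat A$, $\hat B$, and $\hat X$ are the edges of a tripartite graph $G$ on $I\cup J\cup K$. If $\{i,j,k\}$ is a triangle of $G$, we call $j$ a \emph{witness} of the request $(i,k)$. Thus $X_{ik}$ is the sum of $A_{ij}B_{jk}$ over the witnesses $j$ of $(i,k)$.

\subsection{Moving data without a schedule}

The following standard operations replace the precomputed schedules of the supported model.

\begin{lemma}\label{lem:ops}
Let $M\le n^{O(1)}$ be known to everyone. Suppose that each computer holds at most $M$ records, each consisting of a key and a value of $O(1)$ words. Each of the following can be done deterministically in $O(M\log^2 n)$ rounds.
\begin{enumerate}
\item \emph{Routing.} If the keys are names of computers and no key occurs more than $M$ times, deliver every record to the computer that it names.
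\item \emph{Ranking.} Number the distinct keys consecutively, number the records of each key consecutively, and tell the holder of each record both numbers.
\item \emph{Aggregation.} Each computer asks for at most $M$ keys. For each of them it learns the sum of all values with that key, or that there are none. The sum may refer to any associative and commutative operation whose partial sums fit in $O(1)$ words.
\end{enumerate}
\end{lemma}

\begin{proof}
Tag each record with its origin, and add dummy records so that everyone holds exactly $M$. Sort by key using Batcher's network~\cite{Batcher}, which has depth $O(\log^2 n)$. For each comparator, the two computers exchange their records and keep the lower and the upper half, respectively. This sorts the whole sequence~\cite[Section~5.3.4]{Knuth} in $O(M\log^2 n)$ rounds.

For routing, send the record at position $y$ of the sorted sequence in step $y\bmod M$, unless it is a dummy. The records of one sender occupy at most $M$ consecutive positions, and so do the records for one recipient. Hence there are no conflicts.

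Ranking amounts to ordinary and segmented prefix sums over the sorted sequence. Each computer summarizes its block in $O(1)$ words, and recursive doubling takes $O(\log n)$ rounds. For aggregation, treat the questions as additional records, sorted after the data records with the same key, and again take segmented prefix sums. In both cases we route the results back to their origins.
\end{proof}

We use three consequences. First, aggregation lets a computer \emph{look up} the value stored under a key. Second, it can \emph{fetch} a row or column $i$ with at most $d$ entries: rank the entries by $i$, and look up the keys $(i,1),\dots,(i,d)$. Third, we can \emph{spread} $g$ groups of records so that each computer receives at most $\lceil g/n\rceil$ complete groups: number the groups by ranking, and route them according to their numbers modulo $n$. In each case, the number of rounds is $\tO(M)$, where $M$ bounds the number of words that a computer holds or asks for.

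Some of our bounds on $M$ hold only w.h.p. If such a bound fails, we discard the excess data. The output may then be wrong, but the rules of the model and the time bound are respected.

\subsection{Hash functions}

Let $\kappa=\Theta(\log n)$, with a sufficiently large constant. A \emph{hash function} is a $\kappa$-wise independent, uniformly distributed function from $[n]$ to a set whose size is a power of two and at most $n^{O(1)}$. It can be obtained from a random polynomial of degree less than $\kappa$ over a field of characteristic two. Computer $1$ draws the $O(\kappa)$ words that describe it and broadcasts them in $\tO(1)$ rounds. We use the following standard tail bound.

\begin{lemma}\label{lem:tail}
Let $Y$ be a sum of $\kappa$-wise independent indicator variables, and let $\mu>0$ satisfy $\mathbb E[Y]\le\mu$. Then $\Pr[Y\ge 2\mu+\kappa]\le 2^{-\kappa}$.
\end{lemma}

\begin{proof}
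The product $Y(Y-1)\cdots(Y-\kappa+1)$ counts the ordered $\kappa$-tuples of distinct variables that all equal $1$. It is therefore nonnegative and has expectation at most $\mu^\kappa$. If $Y\ge2\mu+\kappa$, it is at least $(2\mu)^\kappa$. Apply Markov's inequality.
\end{proof}

\section{Answering linear queries fast}\label{sec:queries}

We begin with the primitive on which both of our algorithms rest. Let $\Gamma$ be an abelian group whose elements fit in a word, and let $s$ and $\ell$ be positive integers. Each computer $v\in[n]$ holds a vector $x_v\in\Gamma^{s\ell}$; in this role we call $v$ an \emph{item}. A \emph{query} $F$ consists of two parts:
\begin{itemize}
\item a \emph{descriptor} of $O(\ell)$ words, which specifies group homomorphisms $f_1,\dots,f_s\colon\Gamma^{s\ell}\to\Gamma^{\ell}$ by a rule known to all computers;
\item a list of \emph{terms} $(e,v)\in[s]\times[n]$, possibly with repetitions.
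\end{itemize}
The \emph{value} of the query is
\[
\val(F)=\sum_{\text{terms }(e,v)\text{ of }F} f_e(x_v)\ \in\ \Gamma^\ell .
\]

\begin{theorem}\label{thm:queries}
For every constant $0<\eps\le1$ there is a constant $\gamma=2^{-O(1/\eps^2)}$, with $0<\gamma\le\eps$, such that the following holds. Let $s$ be the largest power of two with $s\le n^\gamma$, and let $\ell,q\le n^{O(1)}$ be known integers with $\ell\ge n^\eps$. Suppose that each computer holds at most $q$ queries, each with at most $s$ terms. Then w.h.p.\ all computers learn the values of their queries in $\tO\bigl((q+n^\eps)\,\ell\bigr)$ rounds.
\end{theorem}

For $q\ge n^\eps$ this is, up to logarithmic factors, the time that it takes to receive $q$ values. The queries are arbitrary and need not be known in advance.

\subsection{High-level plan}

The algorithm has levels $0,\dots,h$, where $h$ is bounded by a constant. The given queries form level $0$. Every query belongs to a \emph{zone}, and it only involves items from a set that we call the \emph{cache} of the zone.
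\begin{enumerate}
\item We collect queries of the same zone into \emph{pools}. Each pool is hosted by one computer.
\item The host decides on a small number of \emph{packets}. A packet is a sum of many vectors $x_v$, and every item needed in the pool occurs in some packet.
\item The host evaluates each query on the packets in place of the items. The error that it makes is the value of a new query.
\item The packets are also values of new queries. All new queries belong to the next level, in zones whose caches are polynomially smaller.
\item At level $h$ each cache has $O(\log n)$ items, and the host of a pool fetches their vectors.
\end{enumerate}
The number of terms in a query grows quickly from level to level. This does no harm, because a term takes only $O(1)$ words to write down. What we must control is the number of queries, which will grow by a constant factor per level, and the number of zones, which will stay close to $n$.

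\subsection{Parameters}

Set $c=2+\lceil 8/\eps\rceil$. Let $P=2^p$ be the largest power of two with $P\le n^{\eps/(26c^2)}$. For large $n$ we have $P\ge n^{\eps/(52c^2)}$. Let $L=12c^2p$, and let $h$ be the smallest integer with $P^{(c-2)h}\ge n$. Then
\[
h\le h_0:=\Bigl\lceil \frac{52c^2}{(c-2)\eps}\Bigr\rceil=O(1/\eps^2).
\]
We choose
\[
\gamma=\frac{\eps}{52c^2\,2^{h_0}},\qquad\text{so that}\qquad s^{2^h}\le P .
\]
Since $s$ is polynomial in $n$, we also have $s\ge\kappa$.

A query of level $t$ will have at most $\rho_t$ terms, a packet will have at most $m_t$ summands, and a pool will have at most $b_t$ queries. These numbers are defined by
\[
\rho_0=s,\qquad m_t=s\rho_t,\qquad \rho_{t+1}=\rho_t m_t,\qquad
b_t=\begin{cases} m_t2^L & \text{if } t<h,\\ s & \text{if } t=h.\end{cases}
\]
Then $m_{t+1}=m_t^2$, so $m_t=s^{2^{t+1}}$. Consequently
\begin{equation}\label{eq:sizes}
m_t\le P\quad(t<h),\qquad\quad \rho_t\le P^2\le\ell\quad\text{and}\quad b_t\le P^{12c^2+1}\le n^{\eps}\quad(t\le h).
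\end{equation}
In particular, a query of any level can be written in $O(\ell)$ words.

\subsection{Labels, types, and zones}

We need a family of nearly disjoint sets, which we obtain by the usual greedy argument.

\begin{lemma}\label{lem:design}
There are sets $S_0,S_1,\dots,S_P\subseteq[L]$ of size $cp$ with $|S_a\cap S_{a'}|<p$ for all $a\ne a'$.
\end{lemma}

\begin{proof}
Identify $[L]$ with $[cp]\times[12c]$, and consider the graphs of the functions $[cp]\to[12c]$. The fraction of functions that agree with a given one in at least $p$ places is at most
\[
\binom{cp}{p}(12c)^{-p}\le(\mathrm e/12)^p<4^{-p}.
\]
Hence we can greedily pick $4^p\ge P+1$ functions, any two of which agree in fewer than $p$ places.
\end{proof}

All computers construct the same family locally. A \emph{label} is a string in $\{0,1\}^L$. A \emph{type} is a pair $\tau=(a,u)$ with $0\le a\le P$ and $u\in\{0,1\}^{S_a}$. There are $(P+1)P^c\le P^{c+2}$ types. We say that a label is \emph{close} to $(a,u)$ if for some $a'\ne a$ it agrees with $u$ on $S_a\setminus S_{a'}$. By Lemma~\ref{lem:design}, a uniformly random label is close to a given type with probability at most
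\begin{equation}\label{eq:close}
P\cdot 2^{-(c-1)p}=P^{-(c-2)}.
\end{equation}

We draw independent hash functions $\lambda_0,\dots,\lambda_{h-1}\colon[n]\to\{0,1\}^L$. A \emph{zone} of level $t$ is a sequence $z=(\tau_0,\dots,\tau_{t-1})$ of types, and its \emph{cache} is
\[
C(z)=\bigl\{v\in[n] \bigm| \lambda_r(v)\text{ is close to }\tau_r\text{ for all }r<t\bigr\}.
\]
At level $0$ there is a single zone, whose cache is $[n]$. We write $z\tau$ for $z$ extended by $\tau$.

Each level multiplies the number of zones by at most $P^{c+2}$, and divides the expected size of a cache by at least $P^{c-2}$. The next lemma uses the fact that these two exponents are nearly equal.

\begin{lemma}\label{lem:zones}
Every level $t\le h$ has at most $Z=P^{(c+2)h}$ zones, and $b_tZ\le n^{1+\eps}$. W.h.p.\ every zone of level $h$ has at most $\kappa+2$ items in its cache.
\end{lemma}

\begin{proof}
The bound on the number of zones is immediate. By the minimality of $h$ we have $P^{(c-2)(h-1)}<n$, and by the choice of $c$ we have $4/(c-2)\le\eps/2$. Therefore
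\[
Z\le P^{c+2}\,n^{(c+2)/(c-2)}\le P^{c+2}\,n^{1+\eps/2}.
\]
With~\eqref{eq:sizes} this gives $b_tZ\le P^{13c^2}n^{1+\eps/2}\le n^{1+\eps}$.

Fix a zone $z$ of level $h$. The events $v\in C(z)$ are $\kappa$-wise independent, and by~\eqref{eq:close} each has probability at most $P^{-(c-2)h}\le1/n$. Apply Lemma~\ref{lem:tail} with $\mu=1$, and take a union bound over all zones.
\end{proof}

\subsection{From one level to the next}\label{ssec:level}

We maintain the following invariant, which holds at level $0$:
\begin{quote}
($*$) Each query of level $t$ has at most $\rho_t$ terms. It is assigned to a zone $z$ of level $t$, and all items in its terms belong to $C(z)$.
\end{quote}
At each level $t\le h$, we divide the queries of every zone into pools of $b_t$ queries, with at most one smaller pool per zone. For the rest of this subsection, fix $t<h$ and a pool in zone $z$. The construction is carried out locally by the host of the pool, and it does not use the vectors $x_v$.

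\paragraph{Types.}
There are $m_t2^{cp}$ types $(a,u)$ with $1\le a\le m_t$; here we use $m_t\le P$. Assign them to the queries of the pool in round-robin order. Each type is given to at most $b_t/(m_t2^{cp})=2^{L-cp}$ queries. Let $V(a,u)$ be the set of items that occur in the queries of type $(a,u)$. Then
\[
|V(a,u)|\le\rho_t2^{L-cp}.
\]

\paragraph{Bins.}
For $1\le a\le m_t$ and $w\in\{0,1\}^L$, define the \emph{bin}
\[
D(a,w)=\bigl\{v\in V(a,w|_{S_a}) \bigm| \lambda_t(v)\text{ agrees with }w\text{ on }[L]\setminus S_a\bigr\}.
\]
The bins $D(a,w)$ with $w|_{S_a}=u$ partition $V(a,u)$. Indeed, to find the bin of $v$, take the label $\lambda_t(v)$ and overwrite the positions in $S_a$ with $u$.

\begin{lemma}\label{lem:bins}
Each bin has at most $3\rho_t$ items, except with probability at most $2^{-\kappa}$.
\end{lemma}

\begin{proof}
The queries of level $t$, their pools, and their types are determined by the input and by $\lambda_0,\dots,\lambda_{t-1}$. Condition on these. Each item of $V(a,w|_{S_a})$ falls in $D(a,w)$ with probability $2^{-(L-cp)}$, and these events are $\kappa$-wise independent. Apply Lemma~\ref{lem:tail} with $\mu=\rho_t\ge\kappa$.
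\end{proof}

There are polynomially many bins over all pools and levels, so w.h.p.\ none of them overflows. We assume this from now on.

\paragraph{Packets.}
Sort each bin, and write $v(a,w,r)$ for the $r$th item of $D(a,w)$, if it exists. For $w\in\{0,1\}^L$ and $1\le r\le3\rho_t$, define the \emph{packet}
\[
y_{w,r}=\sum_{a=1}^{m_t}x_{v(a,w,r)}\ \in\ \Gamma^{s\ell},
\]
where undefined summands are omitted. The pool has $3\rho_t2^L=3b_t/s$ packets.

\paragraph{New queries.}
The pool creates two kinds of queries of level $t+1$.
\begin{itemize}
\item \emph{Packet queries.} Cut each packet $y_{w,r}$ into $s$ blocks of $\ell$ coordinates. Each block is the value of a query in which $f_1$ is the projection to that block, the other $f_e$ are zero, and the terms are $(1,v(a,w,r))$ for all $a$ for which this item exists. We assign these queries to the zone $z\tau$ with $\tau=(0,w|_{S_0})$.
\item \emph{Correction queries.} Let $F$ be a query of the pool, with type $\tau=(a,u)$. For each term $(e,v)$ of $F$ there is a unique pair $(w,r)$ with $w|_{S_a}=u$ and $v=v(a,w,r)$. Write $y(F,v)$ for the packet $y_{w,r}$. The correction query $F'$ has the same descriptor as $F$. Its terms are obtained by replacing each term $(e,v)$ with the terms $(e,v(a',w,r))$, for all $a'\ne a$ for which this item exists. We assign $F'$ to the zone $z\tau$.
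\end{itemize}

\begin{lemma}\label{lem:level}
A pool of level $t<h$ creates at most $4b_t$ queries, and they satisfy~$(*)$ for level $t+1$. From their values, the host can compute the values of all queries in the pool.
\end{lemma}

\begin{proof}
There are $s\cdot3b_t/s=3b_t$ packet queries and at most $b_t$ correction queries. Each has at most $\rho_tm_t=\rho_{t+1}$ terms.

Consider a new query that is assigned to $z\tau$, where $\tau=(a,u)$; for a packet query, $a=0$. In both cases, each of its items has the form $v'=v(a',w,r)$ with $a'\ne a$ and $w|_{S_a}=u$. This item occurs in some query of the pool, so $v'\in C(z)$. By the definition of the bins, $\lambda_t(v')$ agrees with $w$ outside $S_{a'}$. In particular it agrees with $u$ on $S_a\setminus S_{a'}$, so it is close to $\tau$. Hence $v'\in C(z\tau)$, which proves~($*$).

Finally, let $F$ be a query of the pool. Since each $f_e$ is a homomorphism,
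\[
\sum_{\text{terms }(e,v)\text{ of }F} f_e\bigl(y(F,v)\bigr)=\val(F)+\val(F').
\]
The values of the packet queries give the host all packets, so it can evaluate the left-hand side. It then subtracts $\val(F')$.
\end{proof}

\subsection{Routing}

Let $Q_t$ be the number of queries and $g_t$ the number of pools at level $t$. Each zone has at most one pool that is not full. Lemmas~\ref{lem:zones} and~\ref{lem:level} therefore give
\[
g_tb_t\le Q_t+b_tZ\le Q_t+n^{1+\eps},\qquad Q_{t+1}\le4g_tb_t .
\]
Since $Q_0\le qn$ and $h\le h_0$, we have $g_tb_t=O(qn+n^{1+\eps})$ at every level. We spread the pools evenly, so each computer hosts at most $\lceil g_t/n\rceil$ of them. By~\eqref{eq:sizes},
\begin{equation}\label{eq:load}
\lceil g_t/n\rceil\, b_t\le g_tb_t/n+b_t=O(q+n^\eps).
\end{equation}
Thus at every level a computer hosts $O(q+n^\eps)$ queries and creates $O(q+n^\eps)$ queries. The algorithm now has three stages, all implemented with Lemma~\ref{lem:ops}.

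In the first stage, the queries travel down. For $t=0,\dots,h$, we rank the queries of level $t$ by zone. This determines the pools, which we then spread. If $t<h$, the hosts create the queries of level $t+1$ as in Section~\ref{ssec:level}. A query has $O(\ell)$ words, including its zone and a return address, so each level takes $\tO((q+n^\eps)\ell)$ rounds.

In the second stage, we evaluate level $h$. By~($*$) and Lemma~\ref{lem:zones}, the queries of one pool involve at most $\kappa+2$ distinct items. The host looks up all coordinates of their vectors, which is $(\kappa+2)s\ell=\tO(b_h\ell)$ words per pool. By~\eqref{eq:load}, each computer asks for $\tO((q+n^\eps)\ell)$ words. It also supplies the $s\ell\le n^\eps\ell$ coordinates of its own vector. The hosts then evaluate their queries locally.

In the third stage, the values travel up. For $t=h,\dots,0$, we route the value of each query of level $t$ to the computer from which the query came. If $t>0$, the recipients then evaluate level $t-1$ by Lemma~\ref{lem:level}. A value has $\ell$ words, so each level again takes $\tO((q+n^\eps)\ell)$ rounds.

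This proves Theorem~\ref{thm:queries}.

\section{Algorithm for \texorpdfstring{$[\BD:\BD:\BD]$}{[BD:BD:BD]}}\label{sec:bd}

We first apply Theorem~\ref{thm:queries} over rings, where we can subtract matrix entries.

\begin{theorem}\label{thm:bd}
For every constant $0<\alpha\le1$ there is a constant $\delta=2^{-O(1/\alpha^2)}>0$ such that the following holds for $n^\alpha\le d\le n$. In the low-bandwidth model without support, $[\BD:\BD:\BD]$ can be solved w.h.p.\ in $O(d^{2-\delta})$ rounds, over any ring whose elements fit in a word.
\end{theorem}

\subsection{Preliminaries}

In this section and the next, we set $\eps=\alpha/2$ and take $\gamma$ and $s$ from Theorem~\ref{thm:queries}. The lemmas of both sections hold for $n^\alpha\le d\le n^{O(1)}$, so that we can apply them with a larger sparsity parameter. Note that
\[
s\le n^\eps\le d/s .
\]
We use Theorem~\ref{thm:queries} with the additive group of the ring, with $\ell=128d$, and with $q=O(d/s)$. One application then takes $\tO(d^2/s)$ rounds.

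The items will be hashed rows or columns of $B$. Let $g$ be the power of two with $d/s\le g<2d/s$. Draw independent hash functions $\varphi\colon[n]\to[g]$ and $\psi\colon[n]\to[64s^2]$. We call $\varphi(j)$ the \emph{bucket} of the index $j$. The \emph{sketch} of a vector $\xi$ of length $n$ is the array $x$ with
\[
x[\beta,\eta]=\sum_{j\colon\varphi(j)=\beta,\ \psi(j)=\eta}\xi_j .
\]
It has $64s^2g\le s\ell$ coordinates, and we pad it with zeros to length $s\ell$. By Lemma~\ref{lem:tail}, any fixed set of at most $d$ indices has w.h.p.\ at most $3s$ elements in each bucket. We assume that this holds for all sparse rows and columns considered below.

\subsection{Two basic products}

\begin{lemma}\label{lem:inner}
Over rings, $\RS\times\CS=\AS$ can be solved without support in $\tO(d^2/s)$ rounds w.h.p.
\end{lemma}

\begin{proof}
Route column $k$ of $B$ to computer $k$, and let $x_k$ be its sketch. Divide the requests of each row into chunks of $s$, with at most one smaller chunk per row. There are at most $n+dn/s$ chunks, so after spreading them each computer has $O(d/s)$ chunks. For each of its chunks, the computer fetches the corresponding row of $A$. All of this takes $\tO(d^2/s)$ rounds.

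A chunk $(i,k_1),(i,k_2),\dots$ defines a query with terms $(e,k_e)$. Its descriptor is row $i$ of $A$. We index $sg\le\ell$ of the coordinates of the value by $[s]\times[g]$. The homomorphism $f_e$ maps $x$ to the vector that has
\[
\sum_{j\colon\varphi(j)=\beta}A_{ij}\,x[\beta,\psi(j)]
\]
in coordinate $(e,\beta)$, for each $\beta\in[g]$, and zero elsewhere. We evaluate all queries with Theorem~\ref{thm:queries}.

Coordinate $(e,\beta)$ of the value is the sum of $A_{ij}B_{j'k_e}$ over all pairs $j,j'$ in bucket $\beta$ with $\psi(j)=\psi(j')$. The bucket has at most $9s^2$ pairs $j\ne j'$ with $\hat A_{ij}=\hat B_{j'k_e}=1$, and each collides under $\psi$ with probability $1/(64s^2)$. Hence with probability at least $3/4$ over $\psi$, the coordinate equals
\begin{equation}\label{eq:bucket}
\sum_{j\colon\varphi(j)=\beta}A_{ij}B_{jk_e}.
\end{equation}
We repeat the evaluation $\Theta(\log n)$ times, with the same $\varphi$ and independent choices of $\psi$, and take the most frequent result in each coordinate. W.h.p.\ this gives~\eqref{eq:bucket} for all chunks and all coordinates. The sum over $\beta$ is $X_{ik_e}$, which we return to the holder of the request.
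\end{proof}

\begin{lemma}\label{lem:rows}
Over rings, $\AS\times\RS=\RS$ and $\CS\times\AS=\CS$ can be solved without support in $\tO(d^2/s)$ rounds w.h.p.
\end{lemma}

\begin{proof}
The second task becomes the first if we transpose all matrices and pass to the opposite ring. So consider $\AS\times\RS=\RS$.

Route row $j$ of $B$ to computer $j$, and let $x_j$ be its sketch. This time we divide the entries of each row of $A$ into chunks of $s$. We spread the chunks, again $O(d/s)$ per computer, and fetch for each chunk the corresponding row of $\hat X$.

A chunk $A_{ij_1},A_{ij_2},\dots$ defines a query with terms $(e,j_e)$. Its descriptor consists of these entries and the at most $d$ requests of row $i$. The value has a coordinate for each such request $(i,k)$, and in this coordinate $f_e(x)$ equals $A_{ij_e}\,x[\varphi(k),\psi(k)]$. We evaluate all queries with Theorem~\ref{thm:queries}.

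The rows $j_1,j_2,\dots$ of $B$ together have at most $3s^2$ entries in the bucket of $k$. With probability at least $3/4$, none of these entries is in a column $k'\ne k$ with $\psi(k')=\psi(k)$. In that case the coordinate of $(i,k)$ equals $\sum_eA_{ij_e}B_{j_ek}$. As before, $\Theta(\log n)$ repetitions give all these partial sums w.h.p. Each computer holds $O(d^2/s)$ of them, and aggregation by the key $(i,k)$ completes the task.
\end{proof}

\subsection{Orienting the graph}

\begin{proof}[Proof of Theorem~\ref{thm:bd}]
We orient $G$ by the peeling method of Barenboim and Elkin~\cite{BE}. An $a\times b$ submatrix of a matrix in $\BD(d)$ has at most $d(a+b)$ marked positions. Hence any $z$ nodes of $G$ span at most $2dz$ edges, and at least half of them have degree at most $8d$ in the induced subgraph.

In each phase we remove all nodes that have at most $8d$ remaining edges. The holder of an edge learns the current degrees of its endpoints by aggregation, so a phase takes $\tO(d)$ rounds. After $O(\log n)$ phases the graph is empty. We orient each edge away from the endpoint that was removed first, breaking ties by a fixed order of the nodes. The orientation is acyclic, and all out-degrees are at most $8d$.

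Each triangle now has exactly one \emph{sink}, a node at which both of its incident edges point. We form three instances with sparsity parameter $8d$:
\begin{itemize}
\item Keep the edges of $\hat A$ and $\hat B$ that point into $J$, and all of $\hat X$. This has the form $\RS\times\CS=\AS$.
\item Keep the edges of $\hat B$ and $\hat X$ that point into $K$, and all of $\hat A$. This has the form $\AS\times\RS=\RS$.
\item Keep the edges of $\hat A$ and $\hat X$ that point into $I$, and all of $\hat B$. This has the form $\CS\times\AS=\CS$.
\end{itemize}
Their triangles are exactly the triangles of $G$ with the sink in $J$, in $K$, and in $I$, respectively. We solve them by Lemmas~\ref{lem:inner} and~\ref{lem:rows}, and the holder of each request adds up its results. The total time is $\tO(d^2/s)$. Since $s>n^\gamma/2$ and $d\le n$, this is $O(d^{2-\gamma/2})$.
\end{proof}

\begin{corollary}\label{cor:triangles}
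Let $\alpha$, $\delta$, and $d$ be as in Theorem~\ref{thm:bd}. The following can be done without support in $O(d^{2-\delta})$ rounds w.h.p.:
\begin{enumerate}
\item solving $[\BD:\BD:\BD]$ over the Boolean semiring;
\item counting the triangles through every edge of a $d$-degenerate graph on $n$ nodes, if each computer initially holds $O(d)$ edges.
\end{enumerate}
\end{corollary}

\begin{proof}
Multiplying $0/1$ matrices modulo $n+1$ gives the exact number of witnesses of each request. For the second task, let $A$, $B$, and $\hat X$ all be the adjacency matrix. It belongs to $\BD(d)$, since we can remove the row and the column of each node in a degeneracy order of the graph.
\end{proof}

\section{Algorithm for \texorpdfstring{$[\US:\US:\AS]$}{[US:US:AS]}}\label{sec:us}

In a general semiring we cannot subtract, so we cannot apply Theorem~\ref{thm:queries} to the matrix entries. We apply it to the indicator matrices instead, and in this way learn the part of the support that we need.

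\begin{theorem}\label{thm:us}
For every constant $0<\alpha\le1$ there is a constant $\delta=2^{-O(1/\alpha^2)}>0$ such that the following holds for $n^\alpha\le d\le n$. In the low-bandwidth model without support, $[\US:\US:\AS]$ can be solved w.h.p.\ in $O(d^{2-\delta})$ rounds, over any semiring in which the entries and the partial sums fit in a word.
\end{theorem}

We start with the case in which the average-sparse matrix is $\hat X$.

\begin{lemma}\label{lem:us}
Over semirings, $\US\times\US=\AS$ can be solved without support in $\tO(d^2/s^{1/3})$ rounds w.h.p.
\end{lemma}

Let $r=\lfloor s^{1/3}\rfloor$. A request is \emph{light} if it has at most $r^2$ witnesses, and \emph{heavy} otherwise. We handle each kind in $\tO(d^2/r)$ rounds.

\subsection{Part 1: handling light requests}

Choose a prime $\pi$ with $n<\pi\le2n$, and view the indices $j\in[n]$ as distinct elements of the field $\mathbb F_\pi$. For $e=0,1,\dots,r^2$, define $A^{(e)}_{ij}=\hat A_{ij}\,j^e$. For each request $(i,k)$ we have
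\[
\bigl(A^{(e)}\hat B\bigr)_{ik}=\sum_{\text{witnesses $j$ of }(i,k)}j^e .
\]
We compute these $r^2+1$ products over $\mathbb F_\pi$ by Lemma~\ref{lem:inner}. This takes $\tO(r^2d^2/s)=\tO(d^2/r)$ rounds.

The product for $e=0$ gives the number of witnesses, since this number is less than $\pi$. So the holder of a request knows whether it is light. If it is, Newton's identities turn the power sums into the coefficients of the polynomial whose roots are the witnesses. They require only divisions by positive integers smaller than $\pi$. Thus the holder learns all witnesses $j$. It looks up $A_{ij}$ and $B_{jk}$ for each of them and computes $X_{ik}$ in the semiring. Each computer makes $O(dr^2)$ lookups, and $dr^2\le d^2/r$ because $r^3\le s\le d$.

\subsection{Part 2: handling heavy requests}

We cover the heavy requests by $d\times d$ rectangles. Such rectangles are also the clusters of~\cite{GSV}, where they are chosen using the support. Here random sampling suffices.

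Sample each $j\in J$ independently with probability $\Theta((\log n)/r^2)$. W.h.p.\ we sample $O((n/r^2)\log n)$ indices, and every heavy request has a sampled witness. For a sampled $j$, let
\[
I_j=\{i\mid\hat A_{ij}=1\},\qquad K_j=\{k\mid\hat B_{jk}=1\}.
\]
Both sets have size at most $d$, and every heavy request lies in one of the rectangles $I_j\times K_j$. Cut $I_j$ and $K_j$, in sorted order, into $r$ parts of size at most $\lceil d/r\rceil$. This divides the rectangle into $r^2$ \emph{tiles}.

There are $O(n\log n)$ tiles in total. After ranking the sampled indices we can number the tiles and give $O(\log n)$ of them to each computer. For each of its tiles, a computer looks up $j$ and fetches $I_j$ and $K_j$. It then fetches the $O(d/r)$ rows of $A$ and the $O(d/r)$ columns of $B$ that belong to the tile. This takes $\tO(d^2/r)$ rounds. The computer can now calculate $X_{ik}$ in full for each of the $O(d^2/r^2)$ positions of the tile. Finally, the holder of each heavy request looks up its value. If several tiles contain the position, they all provide the same value, and we take any one copy.

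This proves Lemma~\ref{lem:us}.

\subsection{Other positions of the average-sparse matrix}

\begin{proof}[Proof of Theorem~\ref{thm:us}]
Lemma~\ref{lem:us} covers $\US\times\US=\AS$. By transposing and passing to the opposite semiring, $\AS\times\US=\US$ reduces to $\US\times\AS=\US$. It remains to solve this last case.

Let $\sigma=\lfloor s^{1/9}\rfloor$. Call $j\in J$ \emph{long} if row $j$ of $B$ has more than $\sigma d$ entries, and call $k\in K$ \emph{long} if column $k$ does. At most $n/\sigma$ nodes of each kind are long, and they can be recognized by aggregation. Since $\hat A$ and $\hat X$ are uniformly sparse, there are at most $dn/\sigma$ entries $A_{ij}$ with $j$ long, and at most $dn/\sigma$ requests $(i,k)$ with $k$ long. We spread copies of them, $O(d/\sigma)$ per computer.

For each such entry $A_{ij}$, fetch row $i$ of $\hat X$ and form the triples $(i,j,k)$ with $\hat X_{ik}=1$. For each such request $(i,k)$, fetch row $i$ of $A$ and form the triples $(i,j,k)$ with $\hat A_{ij}=1$ and $j$ not long. Each computer gets $O(d^2/\sigma)$ triples, and every triangle with a long node appears exactly once. We look up the entries $B_{jk}$, multiply, and aggregate the products by $(i,k)$. This takes $\tO(d^2/\sigma)$ rounds.

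Now delete the long rows and columns of $B$. What remains is an instance of $\US\times\US=\US$ with sparsity parameter $\sigma d$, and it contains exactly the other triangles. Lemma~\ref{lem:us} solves it in $\tO(\sigma^2d^2/s^{1/3})=\tO(d^2/\sigma)$ rounds. The total time is $\tO(d^2/s^{1/9})=O(d^{2-\gamma/10})$.
\end{proof}

\section{Lower bound for direct algorithms}

We conclude by showing that Theorem~\ref{thm:bd} cannot be obtained by a better assignment of triangles to computers. Call an algorithm \emph{direct} if each message carries $O(1)$ matrix entries and, for every triangle $\{i,j,k\}$, some computer gets both $A_{ij}$ and $B_{jk}$, either as input or verbatim in messages. The $O(d^2+\log n)$-round algorithms of~\cite{GKSSV} and the $O(d^{3/2})$-round algorithm of~\cite{GSV} are direct. The proof follows the familiar method of bounding how many products can be formed from a given number of entries~\cite{ITT}.

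\begin{theorem}\label{thm:lb}
Let $\alpha>0$ be a constant and let $n^\alpha\le d\le n^{1/4}$. Every direct algorithm for $\RS\times\CS=\US$, and hence every direct algorithm for $[\BD:\BD:\BD]$, needs $\Omega(d^2)$ rounds, even with support.
\end{theorem}

\begin{proof}
Mark each position of $\hat X$ independently with probability $d/(2n)$. By the Chernoff bound, with probability $1-o(1)$ every row and column has between $d/4$ and $d$ marked positions. The probability that some set of $z$ nodes of $I\cup K$, with $1\le z\le d^2$, spans at least $3z$ edges is at most
\[
\sum_{z=1}^{d^2}\binom{2n}{z}\binom{z^2}{3z}\Bigl(\frac{d}{2n}\Bigr)^{3z}
\le\sum_{z=1}^{d^2}\biggl(\frac{2\mathrm en}{z}\Bigl(\frac{\mathrm ezd}{6n}\Bigr)^3\biggr)^{z}
\le\sum_{z\ge1}\Bigl(\frac{d^7}{n^2}\Bigr)^{z}=o(1).
\]
Fix a matrix $\hat X$ that satisfies the degree bounds and has no such set. Let $\hat A$ consist of the first $d$ columns, and let $\hat B$ consist of the first $d$ rows. This is an instance of $\RS\times\CS=\US$ with at least $d^2n/4$ triangles.

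In $T$ rounds a computer gets $O(T+d)$ entries of $A$ and $B$. If some computer gets more than $d^2$ entries, then $T=\Omega(d^2)$. Otherwise, consider any computer, and let $z_j\le d^2$ be the number of entries that it gets from column $j$ of $A$ and row $j$ of $B$. These entries correspond to $z_j$ nodes of $I\cup K$, so the computer has both factors for at most $3z_j$ triangles that contain $j$. Summing over $j$, it covers $O(T+d)$ triangles. Hence $n\cdot O(T+d)\ge d^2n/4$, and again $T=\Omega(d^2)$.
\end{proof}

\end{document}
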